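\documentclass[parskip=half]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage{hyperref}

\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\R{\mathbb{R}}
\newcommand\V{\mathscr{V}}
\newcommand\one{\mathbf{1}}
\newcommand\ip[1]{\langle\epsilon,#1\rangle}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\title{Path Variation Bounds for Deep ReLU Networks via Folding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Theisen, Klusowski, Wang, Keskar, Xiong and Socher bounded the generalization error of a multi-class positive homogeneous network by its \emph{path variation}. We give a short proof of a sharper bound. The activation, the maximum over classes and the ramp loss are all built from absolute values, and taking absolute values cannot increase the tail probability of a Rademacher supremum. The entire loss can therefore be handled by a union bound, with no covering numbers, contraction inequalities or discretization of parameters. The original statement needs a correction when the network is chosen after seeing the data, because the path variation depends on the sample. We give a counterexample and prove the corrected statement, from which the original norm-based bounds follow without any correction. We also give a direct proof of the accompanying path sampling theorem.
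\end{abstract}

\section{Introduction}

The capacity of a deep ReLU network can be measured by adding up the weights of its paths \cite{NTS}. Theisen et al.\ \cite{TKW} introduced data-dependent versions $\V_q$ of this sum, for $1\le q\le2$. Their main result \cite[Theorem 4.2]{TKW} bounds the difference between the test error and the empirical $\gamma$-margin error, with probability $1-\delta$, by
\begin{align}
\widetilde{\mathcal O}\Big(\frac{\V_q\,\zeta_q\,L\sqrt{L+\log d}}{\gamma\sqrt n}+\sqrt{\frac{\log(1/\delta)}{n}}\Big).
\label{eq:original}
\end{align}
Here $L$ is the depth, $d$ the input dimension, $n$ the sample size, and $\zeta_q\ge1$ a measure of effective width. The number of classes $k$ does not appear. Their argument samples paths to sparsify the network, counts the sparse networks, evaluates an entropy integral, and takes a union bound over three grids of parameters.

The shortest alternative we know is the peeling method of Golowich, Rakhlin and Shamir \cite{GRS}, which applies the Ledoux--Talagrand contraction inequality inside an exponential moment. Barron and Klusowski \cite{BK19} used it for the path norm of single output networks. Gonon et al.\ \cite{GBRG} reached several outputs by adding vector contraction and a further contraction lemma.

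Our proof rests on three identities:
\begin{align}
\phi(t)=\alpha t+\beta|t|,\qquad
\max(t,t')=\frac{t+t'}2+\frac{|t-t'|}2,\qquad
\rho(t)=\frac{1+|t-1|-|t|}2,
\label{eq:identities}
\end{align}
where $\phi$ is the activation and $\rho$ is the ramp loss. They show that the only nonlinearity between the input and the loss is the \emph{fold} $t\mapsto|t|$. For this particular map one can compare probabilities directly, by looking at the two values of a single random sign. Each layer then multiplies a failure probability by three, and a union bound over $3^L$ events costs a factor of order $\sqrt L$.

\subsubsection*{Organization and our contributions}
\begin{itemize}
\item Section 2 fixes notation and states the one concentration inequality needed for the main result.
\item Section 3 recovers the sampling bound \cite[Theorem 3.2]{TKW}, with the same constant, from a single recursion. Nothing later depends on it.
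\item Section 4 introduces folding and obtains the generalization bound, without the factor $\zeta_qL$. It also shows that (\ref{eq:original}) cannot hold uniformly over networks if $\V_q$ is measured on the training set alone, and explains what does hold.
\item Section 5 discusses the limits of the method. Appendix A completes the proofs of the main results, and Appendix B contains two extensions.
\end{itemize}

\section{Setup and Background}

We consider networks $f(x)=W_L\phi(W_{L-1}\phi(\cdots\phi(W_1x)))$ from $\R^d$ to $\R^k$, of fixed depth $L$ and arbitrary widths. The activation $\phi$ is positive homogeneous and 1-Lipschitz, and may differ from unit to unit. It therefore has the form in (\ref{eq:identities}), with
\[
\alpha=\tfrac12(\phi(1)-\phi(-1)),\quad \beta=\tfrac12(\phi(1)+\phi(-1)),\quad
|\alpha|+|\beta|=\max\{|\phi(1)|,|\phi(-1)|\}\le1 .
\]
Weights may have either sign. The doubled networks with nonnegative weights used in \cite{TKW} are a special case.

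For classification we take $k\ge2$. The training set $S$ consists of $n$ i.i.d.\ pairs $(x^i,y^i)\in\R^d\times\{1,\dots,k\}$. The margin of $f$ at $(x,y)$ is $\mathcal M_f(x,y)=f_y(x)-\max_{c\ne y}f_c(x)$, and
\[
\ell(f)=\P(\mathcal M_f(x,y)\le0),\qquad
\hat\ell_\gamma(f)=\tfrac1n\#\{i:\mathcal M_f(x^i,y^i)\le\gamma\}.
\]
The function $\rho$ in (\ref{eq:identities}) equals $1$ on $(-\infty,0]$, equals $0$ on $[1,\infty)$, and is linear in between. Writing $\E_S$ for the average over $S$, the ramp loss $g_{f,\gamma}=\rho(\mathcal M_f/\gamma)$ thus satisfies
\begin{align}
\ell(f)\le\E g_{f,\gamma},\qquad \E_Sg_{f,\gamma}\le\hat\ell_\gamma(f).
\label{eq:sandwich}
\end{align}

Throughout, $\epsilon$ is uniform on $\{-1,1\}^n$. Products, maxima and absolute values of vectors are taken coordinatewise. We use McDiarmid's inequality \cite[Theorem 6.2]{BLM}: if $F$ is a function of $n$ independent variables, and changing the $i$th changes $F$ by at most $c_i$, then for either sign and all $u>0$,
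\begin{align}
\P\big(\pm(F-\E F)\ge u\big)\le\exp\Big(-2u^2\Big/\sum_ic_i^2\Big).
\label{eq:mcdiarmid}
\end{align}
In particular, $\P(\ip t>s)\le e^{-s^2/2n}$ whenever $\|t\|_2\le\sqrt n$ and $s>0$.

\subsection{Path variation}

Let $1\le q\le2$, with conjugate exponent $q^*$. Following \cite{TKW}, give input $j$ the scale $w_j=(\E_S|x_j|^{q^*})^{1/q^*}$, read as $\max_i|x^i_j|$ when $q=1$. Let $w_{vu}$ be the weight of the edge from unit $u$ to unit $v$, and set
\begin{align}
a_j=w_j\ \text{ for inputs},\qquad a_v=\sum_u|w_{vu}|\,a_u\ \text{ for all other units}.
\label{eq:a}
\end{align}
Then $a_v$ is the total weight of the paths ending at $v$, where a path weighs the scale of its input times the product of its absolute edge weights. With $\Pi=|W_L|\cdots|W_1|$, the \emph{$q$-path variation} is
\begin{align}
\V_q=\V_q(f,S)=\sum_{v\text{ output}}a_v=\sum_{j=1}^d(\Pi^\top\one)_j\,w_j .
\label{eq:V}
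\end{align}
Since $q^*\ge2$, we have $\V_2\le\V_q$.

\section{Path Sampling and Sparse Approximation}

We first recall the sampling scheme of \cite{BK18,TKW}. Assume $\V_q>0$, and choose a path with probability proportional to its weight. Let $p_v$ and $p_{uv}$ be the probabilities that it contains the unit $v$ and the edge $u\to v$. A unit with $p_v=0$ either vanishes on $S$ or has no influence on the outputs, so we discard it. The \emph{path complexity} $\zeta_q$ is defined by
\[
L\zeta_q=1+\sum_{v\text{ hidden}}\sqrt{p_v}.
\]
Let $h_v(x)$ be the value of unit $v$ divided by $a_v$, and let $\sigma_{uv}$ be the sign of $w_{vu}$. We have $p_{uv}/p_v=|w_{vu}|a_u/a_v$, and $p_v=a_v/\V_q$ at the outputs. By homogeneity, the network on $S$ is given by
\begin{align}
h_v=\phi(z_v),\quad z_v=\sum_u\frac{p_{uv}}{p_v}\sigma_{uv}h_u\quad(v\text{ hidden}),\qquad
f_v=\V_q\sum_up_{uv}\sigma_{uv}h_u\quad(v\text{ output}).
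\label{eq:normalized}
\end{align}
Now draw $M$ independent paths. The sparse network $\tilde f$ is obtained from (\ref{eq:normalized}) by replacing $p_v,p_{uv}$ with the observed frequencies $\tilde p_v,\tilde p_{uv}$, where $0/0=0$.

\begin{theorem}[{\cite[Theorem 3.2]{TKW}}]
\label{thm:sampling}
For every network $f$, dataset $S$ and $1\le q\le2$,
\[
\E_{\tilde p}\,\E_S\|\tilde f(x)-f(x)\|_2^2\le\frac{(\V_q\zeta_qL)^2}{M}.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:sampling}.
\end{proof}

\subsection{Comparison to existing techniques}

The proof in \cite{TKW} interpolates between $f$ and $\tilde f$ through hybrid networks and quotes its central estimate from \cite{BK18}. Ours streamlines the same idea. If the error at unit $v$ is weighted by $\tilde p_v$, the random denominators cancel, and the new error created at $v$ is an average of i.i.d.\ centered variables. Neither hybrid networks nor the quoted estimate are then needed.

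\section{Folding and Implications for Generalization}

\subsection{Folding}

\begin{lemma}[Folding]
\label{lem:fold}
For any family of vectors $t_\theta\in\R^n$ and thresholds $s_\theta\in\R$,
\[
\P\big(\exists\theta:\ip{|t_\theta|}>s_\theta\big)\le\P\big(\exists\theta:\ip{t_\theta}>s_\theta\big).
\]
The same holds with $-|t_\theta|$ in place of $|t_\theta|$.
\end{lemma}
\begin{proof}
Fold one coordinate $i$ at a time, and condition on the other signs. The inequality indexed by $\theta$ has the form $\epsilon_it_{\theta,i}>r_\theta$ before the fold and $\epsilon_i|t_{\theta,i}|>r_\theta$ after it. If the new event occurs for $\epsilon_i=-1$, the old one occurs for both values of $\epsilon_i$. If the new event occurs for $\epsilon_i=+1$, the old one occurs for at least one value. So the probability does not increase. The last claim holds because $-\epsilon$ has the law of $\epsilon$.
\end{proof}

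\begin{definition}
For a finite set $A\subset\R^n$ of vectors with Euclidean norm at most $\sqrt n$, let
\[
B_0=\conv(A\cup-A),\qquad B_{m+1}=\conv\{t,\ |t|,\ -|t|\ :\ t\in B_m\}.
\]
\end{definition}

A linear functional exceeds $s$ somewhere on a convex hull only if it does so at one of the generating points. By Lemma \ref{lem:fold} and a union bound, passing from $B_m$ to $B_{m+1}$ at most triples the probability of this event. Hence, for $s>0$,
\begin{align}
\P\big(\exists t\in B_m:\ip t>s\big)\le3^m\cdot2|A|\,e^{-s^2/2n}.
\label{eq:tail}
\end{align}
The sets $B_m$ are convex, symmetric and increasing. So if $t\in aB_m$ and $t'\in a'B_m$ with $a,a'\ge0$, the first two identities in (\ref{eq:identities}) give
\begin{align}
t\pm t'\in(a+a')B_m,\qquad\phi(t)\in aB_{m+1},\qquad\max(t,t')\in(a+a')B_{m+1}.
\label{eq:rules}
\end{align}
Applying these rules along the network locates its vector of margins. From now on, put
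\[
\kappa=\min\{k,n+1\},\qquad\Lambda=L+\log(d\kappa).
\]

\begin{lemma}
\label{lem:margin}
For every dataset $S$ there is a set $A$ as above, with $|A|\le2d\kappa$, such that every network $f$ satisfies
\[
\big(\mathcal M_f(x^i,y^i)\big)_{i\le n}\in3\V_2(f,S)\,B_m,\qquad m=L-1+\lceil\log_2\kappa\rceil.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:margin}.
\end{proof}

One more fold takes care of the ramp.

\begin{lemma}
\label{lem:signs}
Fix $S$. With probability at least $3/4$ over $\epsilon$, all networks $f$ and all $\gamma>0$ satisfy
\[
\frac1n\sum_{i=1}^n\epsilon_i\Big(g_{f,\gamma}(x^i,y^i)-\frac12\Big)\le\frac{9\V_2(f,S)}\gamma\sqrt{\frac\Lambda n}+\frac3{2\sqrt n}.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:margin}.
\end{proof}

The lemma covers all values of $\V_2$ and $\gamma$ at once, so these will not have to be discretized.

\subsection{The generalization bound}

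There are two ways to read (\ref{eq:original}). For a network fixed before $S$ is drawn, it already follows from (\ref{eq:mcdiarmid}). The reading of interest, and the one pursued in the appendix of \cite{TKW}, is that it holds for all networks simultaneously. That argument applies a Rademacher bound for fixed classes to a class defined through $\V_q(f,S)$, which depends on the sample. The gap cannot be closed without changing the statement.

\begin{example}
\label{ex:counter}
Let $d=2n+1$ and $k=L=2$. Take $y=1$ and $x=e_0+e_J$, with $J$ uniform on $\{1,\dots,2n\}$. Let $U$ be the set of values of $J$ absent from $S$, and consider the ReLU network
\[
f(x)=\Big(\phi(x_0),\ 2\phi\Big(\sum_{j\in U}x_j\Big)\Big).
\]
Inputs in $U$ have scale zero, so $\V_q(f,S)=\zeta_q=1$. The margin is $1$ if $J\notin U$ and $-1$ if $J\in U$. For every sample, then, $\hat\ell_{1/2}(f)=0$ and $\ell(f)\ge1/2$, whereas (\ref{eq:original}) tends to zero.
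\end{example}

This network has much smaller variation on $S$ than it would on a fresh sample. The next theorem shows that this is the only obstruction. For a real random variable $X$, let $Q_\delta[X]=\min\{v:\P(X\le v)\ge\delta\}$ be its $\delta$-quantile, so that
\begin{align}
\P\big(X<Q_\delta[X]\big)\le\delta\le\P\big(X\le Q_\delta[X]\big).
\label{eq:quantile}
\end{align}
For each $f$, define the nonrandom number $\V_q^\delta(f)=Q_\delta[\V_q(f,S')]$, where $S'$ is an independent copy of $S$.

\begin{theorem}
\label{thm:main}
Let $1\le q\le2$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, all $L$-layer positive homogeneous networks $f$ and all $\gamma>0$ satisfy
\begin{align}
\ell(f)-\hat\ell_\gamma(f)\le\frac{26\,V}\gamma\sqrt{\frac{L+\log(d\kappa)}n}+\frac{5+3\sqrt{\log(2/\delta)}}{\sqrt n},
\label{eq:main}
\end{align}
where $V=\max\{\V_q(f,S),\V_q^\delta(f)\}$.
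\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

Thus $V$ is the observed path variation, unless that value lies below the $\delta$-quantile for the same network on fresh data. Since $\zeta_qL\ge1$ and $\Lambda\le(L+\log d)(1+\log(n+1))$, the rate is that of (\ref{eq:original}) with the factor $\zeta_qL$ removed, for every $k$. The quantile disappears in the bounds that \cite{TKW} derive from their theorem.

\begin{corollary}
\label{cor:norms}
Each of the following holds with probability at least $1-2\delta$.
\begin{enumerate}
\item[(a)] A network $f$ fixed in advance satisfies (\ref{eq:main}) for all $\gamma$, with $V=\V_q(f,S)$.
\item[(b)] All networks $f$ satisfy (\ref{eq:main}) for all $\gamma$, with $V=\|\Pi^\top\one\|_q\,\max_i\|x^i\|_{q^*}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) follows from (\ref{eq:quantile}). For (b), let $r(S)=\max_i\|x^i\|_{q^*}$. The vector of scales has $\|w\|_{q^*}\le r(S)$, so (\ref{eq:V}) and H\"older's inequality give $\V_q(f,S)\le\|\Pi^\top\one\|_q\,r(S)$. Hence also $\V_q^\delta(f)\le\|\Pi^\top\one\|_q\,Q_\delta[r]$. The event $Q_\delta[r]\le r(S)$ does not involve $f$, and has probability at least $1-\delta$.
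\end{proof}

The quantity $\|\Pi^\top\one\|_q$ is at most the sum of the $\ell_q$ norms of the rows of $\Pi$, which is the $(q,1)$ norm used in the proofs of \cite{TKW}. By duality it is also at most $k^{1-1/q^*}\|\Pi\|_{q^*\to q^*}$. Part (b) therefore contains both bounds of \cite[Corollary 4.2.1]{TKW}, uniformly over networks. Appendix \ref{app:empirical} gives a uniform bound in terms of $\V_q(f,S)$ alone, with an additional term of order $d\log(d/\delta)/n$.

\subsection{Comparison to existing proofs}

The closest arguments are those based on peeling \cite{GRS,BK19,GBRG}, a strategy also followed in the recent work \cite{NN}. For the ordinary path norm they already avoid the factor $\zeta_qL$. The single output bound in \cite{BK19} quotes the contraction inequality for increasing convex functions \cite[(4.20)]{LT}, applies it to an exponential at every layer, and optimizes the exponent. The multi-output bound in \cite{GBRG} first removes the loss with Maurer's vector contraction inequality \cite{Maurer}. This creates an independent sign vector for each class, and a new contraction lemma is proved to deal with them together. The result contains $\log k$, measures the inputs in $\ell_\infty$, and assumes a bound on the path norm given in advance.

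Here Lemma \ref{lem:fold} replaces all three contraction results. The layers, the maximum over classes and the loss are treated by the same step, and the only outside result used for Theorem \ref{thm:main} is (\ref{eq:mcdiarmid}).

Several ingredients are borrowed. Normalizing by path weights and placing the network in iterated convex hulls follows \cite{NTS,BK19}. The insight that a constant factor per layer should be paid inside a logarithm is from \cite{GRS}. Computing a maximum by a binary tree is a standard ReLU construction; see \cite{ABMM}. The last step of the proof is the double sample argument of \cite{VC}, whose use for sample-dependent classes is developed in \cite{SBWA,FGK}.

We also claim no novelty for Lemma \ref{lem:fold} as a combinatorial fact. Its proof proceeds one coordinate at a time, as do the proof of the contraction inequality and the shifting proof of Sauer's lemma, and the statement is a form of the reverse Sauer inequality; see \cite{BR}. Our contribution is the observation that this case suffices for the whole multi-class bound, which we have not seen elsewhere.

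\section{Conclusions and Future Directions}

For positive homogeneous networks, the path variation bound reduces to a union bound and a property of the absolute value. The method is less general than contraction, since Lemma \ref{lem:fold} fails for arbitrary 1-Lipschitz maps. For instance, with a single nonzero vector and a threshold just below zero, the map $t\mapsto0$ raises the probability to one. We have also not used, or reproved, the covering estimates of \cite{TKW}. Finally, the three events combined at each step of (\ref{eq:tail}) may overlap heavily. It would be interesting to know whether this can be used to reduce the factor $\sqrt L$.

\appendix

\section{Proofs of main results}

\subsection{The sampling bound}
\label{app:sampling}

\begin{proof}[Proof of Theorem \ref{thm:sampling}]
Every input has $\E_Sh_j^2\le1$, because $q^*\ge2$. By (\ref{eq:normalized}) and convexity, the same holds at every hidden unit. Define
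\[
\xi_v=\sum_u\tilde p_{uv}(\sigma_{uv}h_u-z_v)\quad(v\text{ hidden}),\qquad
\xi_v=\sum_u(\tilde p_{uv}-p_{uv})\sigma_{uv}h_u\quad(v\text{ output}).
\]
For fixed $x$, each $\xi_v$ is an average of $M$ i.i.d.\ centered variables, one for each sampled path. Subtracting a mean or a conditional mean cannot increase a second moment, so
\begin{align}
\E_S\E_{\tilde p}\,\xi_v^2\le\frac1M\sum_up_{uv}\,\E_Sh_u^2\le\frac{p_v}M.
\label{eq:noise}
\end{align}
Subtracting (\ref{eq:normalized}) from its sampled version shows that
\[
\xi_v+\sum_u\tilde p_{uv}\sigma_{uv}(\tilde h_u-h_u)=
\begin{cases}
\tilde p_v(\tilde z_v-z_v)&v\text{ hidden},\\
(\tilde f_v-f_v)/\V_q&v\text{ output}.
\end{cases}
\]
Let $D_l$ be the sum of $\tilde p_v|\tilde h_v-h_v|$ over layer $l$, so that $D_0=0$. Since $\phi$ is 1-Lipschitz and $\sum_v\tilde p_{uv}=\tilde p_u$, the first case gives $D_l\le D_{l-1}+\sum_{v\in\text{layer }l}|\xi_v|$. The second case then gives
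\[
\frac{\|\tilde f-f\|_2}{\V_q}\le\Big(\sum_{v\text{ output}}\xi_v^2\Big)^{1/2}+D_{L-1}
\le\Big(\sum_{v\text{ output}}\xi_v^2\Big)^{1/2}+\sum_{v\text{ hidden}}|\xi_v|.
\]
By (\ref{eq:noise}) and the triangle inequality, the root mean square of the right side is at most $(1+\sum_{v\text{ hidden}}\sqrt{p_v})/\sqrt M=L\zeta_q/\sqrt M$.
\end{proof}

\subsection{Margins and the ramp}
\label{app:margin}

\begin{proof}[Proof of Lemma \ref{lem:margin}]
Identify each function with its vector of values on $S$, and take $q=2$ in (\ref{eq:a}). Let $\mu_c\in\{0,1\}^n$ indicate the points with label $c$. At most $\kappa$ of these vectors are distinct. Call $\mu_c$ and $\one-\mu_c$ \emph{masks}, and let
\[
A=\{\mu x_j/w_j:\ \mu\text{ a mask},\ 1\le j\le d\},\qquad 0/0=0.
\]
This set has at most $2d\kappa$ elements, each of norm at most $\sqrt n$. Masks satisfy $\mu\phi(t)=\phi(\mu t)$. By (\ref{eq:a}), (\ref{eq:rules}) and induction, the masked values of a unit $v$ in layer $l<L$ lie in $a_vB_l$. Thus $\mu f_c\in a_cB_{L-1}$ for every mask $\mu$ and output $c$.

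With class indices read modulo $k$, we have
\[
\mathcal M_f=\sum_c\mu_cf_c-\max_c\big((\one-\mu_c)f_c+\mu_cf_{c+1}\big),
\]
because inside the maximum the score of the correct class has been overwritten by that of an incorrect one. The sum lies in $\V_2B_{L-1}$, and the $c$th vector in the maximum lies in $(a_c+a_{c+1})B_{L-1}$. Keeping one maximizer for each of the $n$ coordinates leaves at most $\kappa$ of these vectors. Combine them in pairs, in $\lceil\log_2\kappa\rceil$ rounds. By (\ref{eq:rules}), their maximum lies in $2\V_2B_m$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:signs}]
For $\theta=(f,\gamma)$, let $t_\theta=\mathcal M_f/\gamma\in\R^n$ and $s_\theta=9\V_2(f,S)\sqrt{n\Lambda}/\gamma$. Use Lemma \ref{lem:margin} and (\ref{eq:tail}) with $s=3\sqrt{n\Lambda}$. Since $3^m\le3^L\kappa^2$, $L\ge1$ and $\kappa\ge2$,
\[
\P\big(\exists\theta:\ip{t_\theta}>s_\theta\big)\le4d\kappa^33^Le^{-9\Lambda/2}\le12e^{-9/2}2^{-3/2}<\tfrac1{12}.
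\]
Also $\P(\ip{-\one}>3\sqrt n)\le e^{-9/2}<\frac1{12}$. Lemma \ref{lem:fold}, applied to the families $t_\theta$ and $t_\theta-\one$, now gives
\[
\P\big(\exists\theta:\ip{-|t_\theta|}>s_\theta\big)\le\tfrac1{12},\qquad
\P\big(\exists\theta:\ip{|t_\theta-\one|}>s_\theta+3\sqrt n\big)\le\tfrac16.
\]
Outside these two events the claim holds, since $g_{f,\gamma}-\frac12=\frac12(|t_\theta-\one|-|t_\theta|)$.
\end{proof}

\subsection{The generalization bound}
\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $S'$ be an independent copy of $S$, and let $SS'$ be the pooled sample of size $2n$. For $q=2$, the scale of input $j$ on $SS'$ is $\sqrt{(w_j^2+w_j'^2)/2}$. By (\ref{eq:V}),
\begin{align}
\tfrac12\big(\V_2(f,S)+\V_2(f,S')\big)\le\V_2(f,SS')\le\tfrac1{\sqrt2}\big(\V_2(f,S)+\V_2(f,S')\big).
\label{eq:pooled}
\end{align}
Put $u=\sqrt{\log(2/\delta)/n}$ and
\[
\Psi=\sup_{f,\gamma}\Big\{\E_{S'}g_{f,\gamma}-\E_Sg_{f,\gamma}-\frac{18\V_2(f,SS')}\gamma\sqrt{\frac\Lambda n}\Big\}.
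\]
Exchange the $i$th points of $S$ and $S'$ whenever $\epsilon_i=-1$, and call the resulting value $\Psi_\epsilon$. This leaves $\V_2(f,SS')$ unchanged, and $\Psi_\epsilon$ has the same law as $\Psi$.

Condition on $S$ and $S'$. Lemma \ref{lem:signs}, applied to $(S',\epsilon)$ and $(S,-\epsilon)$, shows together with (\ref{eq:pooled}) that $\Psi_\epsilon\le3/\sqrt n$ with probability at least $1/2$. Changing one sign changes $\Psi_\epsilon$ by at most $2/n$. The lower tail in (\ref{eq:mcdiarmid}) therefore forces $\E_\epsilon\Psi_\epsilon\le5/\sqrt n$, since $e^{-2}<1/2$. The upper tail, averaged over $S$ and $S'$, gives
\begin{align}
\P\big(\Psi>5/\sqrt n+2u\big)\le e^{-2nu^2}=\delta^2/4.
\label{eq:psi}
\end{align}

Now fix a sample $S$ for which some pair $(f,\gamma)$ violates (\ref{eq:main}), and fix that pair. By (\ref{eq:quantile}) and (\ref{eq:mcdiarmid}), with probability at least $\delta-\delta^2/4\ge\delta/2$ over $S'$ we have both
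\[
\V_q(f,S')\le V\qquad\text{and}\qquad\E_{S'}g_{f,\gamma}\ge\E g_{f,\gamma}-u.
\]
On this event (\ref{eq:pooled}) gives $18\V_2(f,SS')\le18\sqrt2\,V\le26V$. Combining this with (\ref{eq:sandwich}) and the violation of (\ref{eq:main}) yields $\Psi>5/\sqrt n+2u$. By (\ref{eq:psi}), such samples $S$ have probability at most $(\delta^2/4)/(\delta/2)\le\delta$.
\end{proof}

\section{Additional results}

\subsection{A uniform bound using only the observed variation}
\label{app:empirical}

Example \ref{ex:counter} shows that a uniform bound in terms of $\V_q(f,S)$ alone needs an extra term. The term below is of order $n^{-1/2}$, up to logarithms, whenever $d\le\sqrt n$.

\begin{theorem}
Let $1\le q\le2$ and $\delta\in(0,1/3)$. With probability at least $1-3\delta$, all networks $f$ and all $\gamma>0$ satisfy (\ref{eq:main}) with $V=3\V_q(f,S)$, once the right side is increased by
\[
\frac{16\,d\log(d/\delta)}n+\sqrt{\frac{\log(1/\delta)}{2n}}.
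\]
\end{theorem}
\begin{proof}
Let $\eta=8\log(d/\delta)/n$. We may assume $\eta<1$, as the bound is trivial otherwise. Clip each input $x_j$ to $[-\tau_j,\tau_j]$, where $\tau_j=Q_{1-\eta}[|x_j|]$, and denote clipped objects by a bar. By (\ref{eq:quantile}), $\P(\bar x\ne x)\le d\eta$ and $\E\bar x_j^2\ge\eta\tau_j^2$.

The multiplicative Chernoff bound states that an average of $n$ i.i.d.\ variables in $[0,1]$ with mean $\nu$ falls below $\nu/2$ with probability at most $e^{-n\nu/8}$. Apply it to $\bar x_j^2/\tau_j^2$ for each $j$ with $\tau_j>0$. With probability at least $1-\delta$, we get $\E\bar x_j^2\le2\E_Sx_j^2$ for all $j$. On this event, the inequalities of Markov and Jensen give, for every $f$,
\[
Q_\delta[\V_2(f,\bar S')]\le2\,\E\,\V_2(f,\bar S')\le2\sqrt2\,\V_2(f,S)\le3\V_q(f,S).
\]
Also $\V_2(f,\bar S)\le\V_q(f,S)$. Theorem \ref{thm:main}, applied to the clipped distribution with $q=2$, thus gives (\ref{eq:main}) for the clipped losses, with $V=3\V_q(f,S)$.

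Clipping changes $\ell(f)$ by at most $d\eta$. It changes $\hat\ell_\gamma(f)$ by at most the fraction of training points that were clipped. By (\ref{eq:mcdiarmid}), this fraction is at most $d\eta+\sqrt{\log(1/\delta)/(2n)}$ with probability at least $1-\delta$.
\end{proof}

\subsection{Pooling and skip connections}

Theorem \ref{thm:main} uses the architecture only through Lemma \ref{lem:margin} and the fact that $\V_q$ is a nonnegative linear combination of the input scales. Convolution and average pooling are linear maps, so they require no change. Neither do skip connections, because the sets $B_m$ increase.

For a max pooling unit $v$, count the paths through every entry of its window, so that $a_v$ is the sum of $a_u$ over the window. Masks commute with maxima. As in the proof of Lemma \ref{lem:margin}, a maximum of at most $K$ vectors costs $\lceil\log_2\min\{K,n\}\rceil$ rounds of (\ref{eq:rules}). Theorem \ref{thm:main} therefore holds with $L$ increased by this amount for each max pooling layer with windows of size at most $K$. With at most one such layer per weight layer, the bound grows by a factor $\mathcal O(\sqrt{\log(n+1)})$, and so stays within the rate (\ref{eq:original}).

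\end{document}
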